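\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbf E}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tf}{\tilde f}

\title{Rapid Mixing of Glauber Dynamics for Monotone Systems\\ via Reverse Russo Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a comparison theorem for Glauber dynamics on monotone systems. Its hypothesis is a reverse form of Russo's formula, which involves no pinnings and allows a small additive error.

The main application is the random cluster model of the ferromagnetic Ising model, on any graph with $m$ edges, at any temperature, with zero or consistent fields. After $O(s^{-1}m\log m)$ steps from the full edge set, the law of the chain lies, up to a small error, between the target and the same model with edge odds multiplied by $e^s$. On every graph this gives mixing time $\tilde O(m^{3/2})$ from that state, outside a set of temperatures of arbitrarily small constant measure. We also obtain $O(\delta^{-2}m\log m)$ mixing from every state when all fields are at most $1-\delta$. At zero field on subgraphs of $\mathbb Z^d$ with $d\ge6$, we obtain $\tilde O(m)$ mixing from the empty set, up to and including the critical point. Finally, for the hardcore model on random regular bipartite graphs beyond uniqueness, we improve the time to mix within a phase from a one-sided start from $n^{3/2+o(1)}$ to $n^{1+o(1)}$.
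\end{abstract}

\section{Introduction}

The \emph{Glauber dynamics} is the basic local Markov chain for sampling from a distribution $\mu$ with support $\Omega\subseteq\{0,1\}^U$. Let $N=|U|$, and let $q_v^\mu(x)$ be the probability that $X_v=1$ given that $X\sim\mu$ agrees with $x$ outside $v$. From the state $x$, the chain picks a uniform $v\in U$ and sets $x_v$ to $1$ with probability $q^\mu_v(x)$, and to $0$ otherwise. We write $P$ for its transition matrix and
\[
T_x(\mu,\eps)=\min\{k:\dtv(P^k(x,\cdot),\mu)\le\eps\}
\]
for its mixing time from $x$. Throughout, $0<\eps\le1/2$.

\begin{definition}[Monotone systems]
The distribution $\mu$ is \emph{monotone} if every $q_v^\mu$ is increasing in the coordinatewise order on $\Omega$. A \emph{test function} is an increasing function $f:\Omega\to[0,1]$. The \emph{tilt} of $\mu$ by $s\in\mathbb R$ is $\mu_s(x)\propto e^{s|x|}\mu(x)$, where $|x|$ counts the ones in $x$.
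\end{definition}

We write $\mu(f)$ for an expectation and $\one$ for the all-one state, which we assume lies in $\Omega$.

From $\one$, the chain on a monotone system can be compared with other processes, as in the censoring inequality \cite{PW13,FK13}. Feng and Yang \cite{FY26} compared it with a simulation of the field dynamics. Their theorem reduces mixing for $\mu$ to mixing for a tilt of $\mu$. It requires entropic independence under all all-one pinnings, and its cost is exponential in the integral of the independence parameter. So it gives little at zero field, at a critical point, or when some pinning is bad.

In this paper we compare the chain directly with a moving equilibrium distribution. The cost is linear in a single isoperimetric constant, and the method reaches all three of these situations.

\subsection{Applications}

\paragraph{Random cluster model from ferromagnetic Ising model}
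Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. For $p\in(0,1)^E$ and $\lambda\in[0,1]^V$, the random cluster model is
\begin{equation}\label{eq:rc}
\mu(S)\propto\prod_{e\in S}\frac{p_e}{1-p_e}\prod_{C}(1+\lambda_C),\qquad S\subseteq E,\qquad \lambda_C=\prod_{v\in C}\lambda_v,
\end{equation}
where $C$ ranges over the components of $(V,S)$. Assigning independent spins to the components yields the Ising model with couplings $J_e$ and fields $h_v\ge0$, where $p_e=1-e^{-2J_e}$ and $\lambda_v=e^{-2h_v}$. \emph{Zero field} means $\lambda\equiv1$. The tilt $\mu_s$ multiplies each $p_e/(1-p_e)$ by $e^s$, so it is the same model at a lower temperature when $s>0$.

Jerrum and Sinclair \cite{JS93} gave the first polynomial-time approximation algorithm for the Ising model. Guo and Jerrum \cite{GJ18} proved that the Glauber dynamics on \eqref{eq:rc} mixes in $\tilde O(m^3n^4)$ steps at zero field. Feng, Guo and Zhang \cite{FGZ26} recently combined a sharper analysis of this chain with sparsification to get a zero-field sampler running in time $\tilde O(n^2)$.

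Our main theorem says that the chain reaches equilibrium in near-linear time on every instance, up to a small change of temperature. Below, $C_0$ is an absolute constant.

\begin{theorem}\label{thm:sandwich}
Let $\mu$ be any random cluster model \eqref{eq:rc}, and let $0<s\le1$. If $k\ge C_0s^{-1}m\log(m/\eps)$, then every test function $f$ satisfies
\[
\mu(f)\le P^kf(E)\le\mu_s(f)+\eps .
\]
\end{theorem}

Thus the mixing time from $E$ is controlled by equilibrium fluctuations alone.

\begin{corollary}\label{cor:mix}
Let $\mu$ be any random cluster model \eqref{eq:rc}.
\begin{enumerate}
\item If $\sigma\ge1$ and $\Var_{\mu_r}|X|\le\sigma^2$ for all $0\le r\le1/\sigma$, then $T_E(\mu,\eps)=O(\eps^{-1}\sigma m\log(m/\eps))$.
\item Let $0<\gamma\le1$. For all $r\in\mathbb R$ outside a set of Lebesgue measure at most $\gamma$, which may depend on $\mu$ and $\eps$,
\[
T_E(\mu_r,\eps)=O\big(\eps^{-1}\gamma^{-1/2}m^{3/2}\log(m/\eps)\big).
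\]
\end{enumerate}
\end{corollary}

A step can be implemented in polylogarithmic amortized time using dynamic connectivity (see \cite{CZ23}). On every graph with $O(n)$ edges, at constant error and at most temperatures, this gives an $\tilde O(n^{3/2})$-time zero-field sampler, compared with $\tilde O(n^2)$ in \cite{FGZ26}. We do not prove a subquadratic mixing time at \emph{every} temperature. The first item always applies with $\sigma=m$, and improving this needs a bound on $\Var_\mu|X|$. Such a bound is also necessary for fast relaxation, since the relaxation time is $\Omega(\Var_\mu|X|)$ \cite{LS89}.

The next two results have no exceptional temperatures.

\begin{theorem}\label{thm:field}
If $0<\delta\le1$ and $\lambda_v\le1-\delta$ for all $v$, then for every graph, every $p\in(0,1)^E$ and every initial state $S$,
\[
T_S(\mu,\eps)=O\big(\delta^{-2}m\log(m/\eps)\big).
\]
\end{theorem}

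The order $m\log m$ is optimal. It was known for this chain on bounded-degree graphs \cite{FGW23}; see \cite{CJM26} for the Swendsen--Wang dynamics on such graphs. For general graphs, \cite{CZ23} gave a near-linear sampler, and \cite{FY26} proved $m(\log n)^{O(1)}$ mixing from $E$. The constant in \cite{FY26} is exponential in $\delta^{-2}$ and depends on $\min_ep_e$.

At zero field, let $\Gamma(u,v)=\mu(u\leftrightarrow v)$ be the two-point function. Let $W$ be the adjacency matrix of $G$ with weights $p_e/(2-p_e)$. Define the \emph{triangle diagram} $\Theta=\max_z(\Gamma W\Gamma W\Gamma)(z,z)$.

\begin{theorem}\label{thm:triangle}
At zero field, on every graph,
\[
T_\varnothing(\mu,\eps)=O\Big(\big(1+\sqrt{\Theta\log(m/\eps)}\,\big)\,m\log(m/\eps)\Big).
\]
In particular, let $G$ be a finite subgraph of $\mathbb Z^d$, and let all $p_e$ be at most the critical value $p_c(d)$. Then $T_\varnothing(\mu,1/4)$ is $O_d(m\log^{3/2}(2m))$ for $d\ge7$ and $O(m\log^2(2m))$ for $d=6$.
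\end{theorem}

So in these dimensions the chain started from the empty set has no polynomial slowdown at criticality.

\paragraph{Bipartite hardcore model}
On a bipartite graph with sides $V^+$ and $V^-$, the hardcore model $\mu$ gives an independent set $I$ weight $\lambda^{|I|}$. Let $M(I)=|I\cap V^+|-|I\cap V^-|$, and let $\mu^+$ be $\mu$ conditioned on $M\ge0$. On random $d$-regular bipartite graphs, worst-case mixing is exponentially slow when $\lambda>\lambda_c(d)=(d-1)^{d-1}/(d-2)^d$. Galanis and \v Stefankovi\v c \cite{GS26} showed that throughout this range the chain started from $V^+$ reaches $\mu^+$ in $n^{3/2+o(1)}$ steps. Using their equilibrium estimates, we make this near-linear.

\begin{theorem}\label{thm:hc}
Fix $d\ge3$, $\lambda>\lambda_c(d)$ and $a>0$. With high probability over a uniformly random $d$-regular bipartite graph with $n$ vertices on each side, there is $k=n\exp(O((\log\log n)^2))$ such that $\dtv(P^k(V^+,\cdot),\mu^+)\le n^{-a}$.
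\end{theorem}

\subsection{General and technical results}

\paragraph{Monotone systems with a reverse Russo inequality}
Let $\nabla_vf(x)=f(x^{v\to1})-f(x^{v\to0})$ if both states lie in $\Omega$, and let it be $0$ otherwise. The \emph{total influence} of $f$ under $\pi$ is
\[
I_\pi(f)=\sum_{v\in U}\pi\big[q_v^\pi(1-q_v^\pi)\nabla_vf\big].
\]
We have $\frac{d}{ds}\mu_s(f)=\Cov_{\mu_s}(f,|X|)$. For a product measure this equals $I_{\mu_s}(f)$, by Russo's formula. For a monotone system with full support it is at least $I_{\mu_s}(f)$. We show that the reverse inequality bounds the mixing time.

\begin{theorem}\label{thm:general}
Let $\mu$ be a monotone system with full support. Suppose that each odds ratio $q_v^\mu/(1-q_v^\mu)$ varies over $\Omega$ by a factor of at most $B\ge2$. Let $K\ge1$ and $0\le b\le\eps/(4\log B)$. If
\begin{equation}\label{eq:russo}
\Cov_{\mu_s}(f,|X|)\le K\,I_{\mu_s}(f)+b
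\end{equation}
for all test functions $f$ and all $s\in[0,\log B]$, then $T_{\one}(\mu,\eps)=O(KN\log(BN/\eps))$. If \eqref{eq:russo} holds instead for $s\in[-\log B,0]$, the same bound holds from the all-zero state.
\end{theorem}

\paragraph{Comparison along a path of distributions}
All our results follow from the next statement. Let $H_t=e^{tL}$ be the continuous-time chain, with generator
\[
Lf(x)=N(P-I)f(x)=\sum_v(q^\mu_v(x)-x_v)\nabla_vf(x).
\]

\begin{theorem}\label{thm:path}
Let $\mu$ be a monotone system, and let $(\pi_t)_{0\le t\le T}$ be a Lipschitz path of distributions on $\Omega$. Let $b(t)\ge0$ be integrable. Suppose that for almost every $t$, all test functions satisfy
\begin{equation}\label{eq:speed}
-\frac{d}{dt}\pi_t(f)\le\sum_v\pi_t\big[(q_v^{\pi_t}-q_v^\mu)\nabla_vf\big]+b(t).
\end{equation}
Then $\pi_0(H_Tf)\le\pi_T(f)+\int_0^Tb(t)\,dt$ for every test function $f$.
\end{theorem}

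For a constant path, this is Holley's comparison \cite{Hol74}. Monotonicity has been used before to dominate the chain by an annealing process, for example in \cite{GS26}. There each stage is run to equilibrium and consecutive stages must overlap, which costs about $\sqrt N$ stages. Theorem~\ref{thm:path} avoids this loss. Related ideas are the comparison of derivatives in percolation \cite{AG91}, escorted annealing in physics \cite{VJ08}, and transport flows for Poincar\'e inequalities \cite{CFJ25}.

\section{Preliminaries}

\subsection{Monotone chains}

\begin{lemma}\label{lem:basic}
Let $\mu$ be a monotone system and $f$ a test function.
\begin{enumerate}
\item[(a)] $Pf$ and $H_tf$ are test functions.
\item[(b)] $P^k(\one,\cdot)/\mu$ is increasing. Hence $\dtv(P^k(\one,\cdot),\mu)=\max_f(P^kf(\one)-\mu(f))$.
\item[(c)] If $k\ge2NT+\log(1/\eps)$, then $\mu(f)\le P^kf(\one)\le H_Tf(\one)+\eps$.
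\item[(d)] If $\pi$ and $\mu$ have full support and $q_v^\pi(x)\ge q_v^\mu(y)$ for all $v,x,y$, then $H_Tf(\one)\le\pi(f)+Ne^{-T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) follows from the monotone coupling. Item (b) follows from (a) and reversibility, as in \cite{PW13}. By (a), $P^jf(\one)$ is nonincreasing in $j$ and is at least $\mu(f)$. The number of steps made by $H_T$ is Poisson with mean $NT$, so it exceeds $k$ with probability at most $e^{(e-1)NT-k}$. This gives (c). For (d), once every variable has been updated, the state is dominated by the product measure with marginals $\max_yq^\mu_v(y)$. That measure is dominated by $\pi$.
\end{proof}

We use two elementary inequalities. First, let $s\ge0$, and suppose the odds of $q'$ are at least $e^s$ times the odds of $q$. Then
\begin{equation}\label{eq:gap}
q'-q=q'(1-q)-q(1-q')\ge(1-e^{-s})\,q'(1-q').
\end{equation}
Second, let $F(r)=\mu_r(|X|)$, so that $F'(r)=\Var_{\mu_r}|X|$. The two KL divergences between $\mu_r$ and $\mu_{r+s}$ sum to $s(F(r+s)-F(r))$. Pinsker's inequality gives
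\begin{equation}\label{eq:pinsker}
4\,\dtv(\mu_r,\mu_{r+s})^2\le s\,(F(r+s)-F(r))\le s^2N^2/4 .
\end{equation}

\subsection{Random clusters and even subgraphs}\label{sec:even}

Let $\mu$ be as in \eqref{eq:rc}, and write $q_e=q_e^\mu$. We discard isolated vertices, so $n\le2m$. Put
\[
w_e=\frac{p_e}{2-p_e},\qquad \tau_v=\frac{1-\lambda_v}{1+\lambda_v},\qquad\tau_C=\frac{1-\lambda_C}{1+\lambda_C}.
\]
Consider the components of the endpoints of $e$ in $S-e$. If they coincide, the odds of $q_e(S)$ are $p_e/(1-p_e)$. If they are distinct components $C$ and $C'$, the odds are $\frac{p_e}{1-p_e}\cdot\frac{1+\tau_C\tau_{C'}}2$. So $\mu$ is monotone, the odds vary by a factor of at most $2$, and $q_e$ increases with every $\tau_v$. Moreover,
\begin{equation}\label{eq:q}
w_e\le q_e\le p_e,\qquad 1-w_e\le2(1-q_e).
\end{equation}

Add a \emph{ghost} vertex $o$ and an edge $vo$ of weight $w_{vo}=\tau_v$ for each $v\in V$. For a set $\eta$ of edges of the enlarged graph, let $w(\eta)=\prod_{e\in\eta}w_e$, and let $\partial\eta$ be the set of vertices \emph{of $V$} with odd degree in $\eta$. Put $Z_A=\sum_{\partial\eta=A}w(\eta)$ and $Z=Z_\varnothing$. Let $\nu=w/Z$ be the law on \emph{even} sets, meaning those with $\partial\eta=\varnothing$.

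Let $\xi\subseteq E$ contain each edge $e$ independently with probability $w_e$. The following lifting comes from \cite{GJ09,GJ18,FGW23}.

\begin{lemma}\label{lem:lift}
Let $\rho_A(S)\in[0,1]$ be the product of $\tau_C$ over the components $C$ of $(V,S)$ with $|A\cap C|$ odd. Then
\[
\sum_{\partial\eta=A}w(\eta)\Pr[(\eta\cap E)\cup\xi=S]=Z\,\mu(S)\,\rho_A(S).
\]
In particular, $Z_A\le Z$.
\end{lemma}
\begin{proof}
If $\eta\cap E\subseteq S$, the edges of $E$ contribute $\prod_{e\in S}w_e\prod_{e\notin S}(1-w_e)$, whatever $\eta$ is. Let $S$ have $c$ components, and fix the set $Y\subseteq V$ of vertices joined to $o$ by $\eta$. There are $2^{|S|-n+c}$ choices of $\eta\cap E$ if $A\oplus Y$ meets every component evenly, and none otherwise. Summing over $Y$ gives, for each component $C$, the factor
\[
\tfrac12\big(1+(-1)^{|A\cap C|}\lambda_C\big)\prod_{v\in C}(1+\tau_v).
\]
Since $2w_e/(1-w_e)=p_e/(1-p_e)$, the total is $\mu(S)\rho_A(S)$ times a constant independent of $S$ and $A$. Taking $A=\varnothing$ and summing over $S$ shows that the constant is $Z$.
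\end{proof}

For a test function $f$, set $\tf(\eta)=\E f((\eta\cap E)\cup\xi)$. Then $\mu(f)=\nu(\tf)$, and $\tf$ depends neither on the ghost edges nor on $\lambda$.

\section{Proof outline of the technical result}

Suppose the conditional odds of $\pi$ are at least $e^s$ times those of $\mu$. The chain for $\pi$ leaves $\pi$ fixed. By \eqref{eq:gap}, the chain for $\mu$ lowers $\pi(f)$ at rate at least $(1-e^{-s})I_\pi(f)$. Theorem~\ref{thm:path} says that this surplus can pay for moving $\pi$. The direction of motion is arbitrary, provided that its velocity is bounded by total influence.

For Theorem~\ref{thm:general} we move the tilt $s$ itself to zero. For Theorem~\ref{thm:sandwich} this would be too slow, so we keep $s$ fixed and move the \emph{external field}. At infinite field the random cluster model is a product measure. The key fact is that the derivative in the \emph{logarithm} of the field is at most $4I_\pi(f)$ on every graph. Hence the field can be removed in time $O(s^{-1}\log n)$.

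To prove the key fact, we express the derivative using two independent even sets, and exchange cycles between them one edge at a time, as in \cite{JS93,GJ18}. Only cycles through the ghost contribute. Unwinding such a cycle from the ghost leaves a single odd vertex, next to the edge being changed. This removes the sum over a second odd vertex that appears in canonical path bounds.

\paragraph{Paper organization}
Section~\ref{sec:compare} proves Theorem~\ref{thm:path}. Section~\ref{sec:verify} proves three reverse Russo inequalities for the random cluster model. Section~\ref{sec:apps} proves Theorem~\ref{thm:general} and the applications.

\section{Proof of the comparison result}\label{sec:compare}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $f_t=H_{T-t}f$, which is a test function by Lemma~\ref{lem:basic}(a). Since $\nabla_vf_t$ does not depend on $x_v$,
\[
\pi_t(Lf_t)=\sum_v\pi_t\big[(q_v^\mu-q_v^{\pi_t})\nabla_vf_t\big].
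\]
The function $t\mapsto\pi_t(f_t)$ is Lipschitz. Applying \eqref{eq:speed} to $f_t$ gives, for almost every $t$,
\[
\frac d{dt}\big(\pi_t(f_t)\big)=\dot\pi_t(f_t)-\pi_t(Lf_t)\ge-b(t).
\]
Integrating over $[0,T]$ finishes the proof.
\end{proof}

\section{Verification of reverse Russo inequalities}\label{sec:verify}

Fix a random cluster model $\mu$ and a test function $f$, and write $I=I_\mu(f)$. For $g\in E$ and $\zeta\ni g$, put $\mathrm d_g(\zeta)=\tf(\zeta)-\tf(\zeta-g)\ge0$.

\begin{lemma}\label{lem:step}
For every $A\subseteq V$ and $g\in E$,
\begin{equation}\label{eq:step}
\sum_{\zeta\ni g,\ \partial\zeta=A}w(\zeta)\,\mathrm d_g(\zeta)\le2Z\,\mu\big[q_g(1-q_g)\nabla_gf\cdot\rho_A(X\cup g)\big].
\end{equation}
Consequently,
\begin{equation}\label{eq:star}
\frac1{Z^2}\sum_{g\in E}\ \sum_{z\in g}\ \sum_{\substack{\partial\zeta=\partial\zeta'=\{z\}\\ \zeta\ni g}}w(\zeta)w(\zeta')\,\mathrm d_g(\zeta)\le4I .
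\end{equation}
\end{lemma}
\begin{proof}
Let $S=(\zeta\cap E)\cup\xi$. For $\zeta\ni g$ we have $\mathrm d_g(\zeta)=(1-w_g)\E[\one_{g\in S}\nabla_gf(S)]$. This expression is nonnegative for every $\zeta$, so we may drop the condition $\zeta\ni g$. By Lemma~\ref{lem:lift}, the sum is at most
\[
(1-w_g)Z\,\mu[X_g\nabla_gf\cdot\rho_A]=(1-w_g)Z\,\mu[q_g\nabla_gf\cdot\rho_A(X\cup g)].
\]
Now \eqref{eq:q} gives \eqref{eq:step}. For \eqref{eq:star}, use $\rho_A\le1$ and $Z_{\{z\}}\le Z$.
\end{proof}

For each even set $D$, fix a partition of $D$ into oriented simple cycles of the enlarged graph. Let $\eta,\eta'\sim\nu$ be independent, and let $D=\eta\oplus\eta'$. To \emph{switch} a set $Y$ of edges is to replace $(\eta,\eta')$ by $(\eta\oplus Y,\eta'\oplus Y)$. This never changes $D$. If $Y\subseteq D$, it also preserves $w(\eta)w(\eta')$.

\subsection{The derivative in the field}

\begin{lemma}\label{lem:key}
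For any numbers $a_v\in[0,1]$, we have $\Cov_\nu\big(\tf,\sum_va_v\eta_{vo}\big)\le4I$.
\end{lemma}
\begin{proof}
For a cycle $C$ of $D$, let $\Delta_C=\sum_{vo\in C}a_v(\eta_{vo}-\eta'_{vo})$. The covariance equals $\E[\tf(\eta)\sum_C\Delta_C]$. Given $D$, switching $C$ is a measure-preserving involution that negates $\Delta_C$. Also $|\Delta_C|\le2$, and $\Delta_C=0$ unless $C$ visits $o$. So the covariance equals
\[
\frac12\E\sum_C\Delta_C\big(\tf(\eta)-\tf(\eta\oplus C)\big)\le\E\sum_{C\ni o}\big|\tf(\eta)-\tf(\eta\oplus C)\big| .
\]
Switch the edges of $C$ one at a time, starting at $o$ and following the orientation. Ghost edges do not change $\tf$. An edge $g\in E$ changes it by $\pm\mathrm d_g(\zeta)$. Here $(\zeta,\zeta')$ is the pair just before or just after switching $g$, whichever has $g\in\zeta$. This pair satisfies $\partial\zeta=\partial\zeta'=\{z\}$ for an endpoint $z$ of $g$, and $w(\zeta)w(\zeta')=w(\eta)w(\eta')$.

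The triple $(g,\zeta,\zeta')$ determines $D$, the cycle $C\ni g$, and the switched path from $o$ to $z$. Hence it determines $(\eta,\eta')$. The right side above is therefore at most the left side of \eqref{eq:star}.
\end{proof}

\subsection{The derivative in the temperature}

Under tilting, $\frac d{ds}w_e=w_e(1-w_e)$ for $e\in E$. Both $\nu$ and the law of $\xi$ depend on $w_e$. Differentiating $\mu(f)=\nu(\tf)$ and using \eqref{eq:q} gives
\begin{equation}\label{eq:temp}
\Cov_\mu(f,|X|)\le J+\sum_{e\in E}w_e(1-w_e)\mu(\nabla_ef)\le J+2I,
\end{equation}
where
\[
J=\sum_{e\in E}(1-w_e)\,\E\big[\tf(\eta)(\eta_e-\eta_e')\big].
\]

\begin{lemma}\label{lem:field}
If $\tau_v\ge\tau>0$ for all $v$, then $\Cov_\mu(f,|X|)\le8\tau^{-2}I$.
\end{lemma}
\begin{proof}
Given any pair of edge sets, define a random set $R\subseteq V$ of \emph{marked} vertices. Mark $v$ if $vo$ lies in either set, and otherwise mark it independently with probability $\tau_v^2$. The \emph{joint weight} of $(\eta,\eta',R)$ is $w(\eta)w(\eta')\Pr[R\mid\eta,\eta']$. If $v$ is marked, then switching $vo$ preserves the joint weight. Indeed, the factor at $v$ is $\tau_v^2$ when $vo$ lies in both sets or in neither, and it is $\tau_v$ otherwise.

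Remove the ghost edges from the cycles of $D$, and cut the cycles at their marked vertices. This partitions $D\cap E$ into pieces of two kinds:
\begin{itemize}
\item \emph{segments}, which run from a marked vertex $u$ to a marked vertex $u'$ through unmarked vertices, where $u=u'$ is allowed;
\item \emph{unmarked cycles}.
\end{itemize}
For a segment $\gamma$, let $\hat\gamma=\{uo\}\oplus\gamma\oplus\{u'o\}$. For an unmarked cycle, let $\hat\gamma=\gamma$. Given $(D,R)$, switching $\hat\gamma$ is a measure-preserving involution that negates $\sum_{e\in\gamma}(1-w_e)(\eta_e-\eta_e')$. Hence
\begin{equation}\label{eq:pieces}
J\le\frac12\E\sum_\gamma|\gamma|\,\big|\tf(\eta)-\tf(\eta\oplus\hat\gamma)\big| .
\end{equation}

\emph{Segments.} First switch $uo$, and then the edges of $\gamma$ in order. As in Lemma~\ref{lem:key}, an edge $g\in\gamma$ contributes $\mathrm d_g(\zeta)$ with $\partial\zeta=\partial\zeta'=\{z\}$ and $z\in g$. The joint weight is unchanged, and $(g,\zeta,\zeta',R)$ determines $(\eta,\eta')$.

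Given $(g,\zeta,\zeta')$, the vertices are marked independently, each with probability at least $\tau^2$. So the piece containing $g$ has expected length at most $2\tau^{-2}$. Summing over $R$ and using \eqref{eq:star}, the segments contribute at most $4\tau^{-2}I$ to \eqref{eq:pieces}. The same argument without the factor $|\gamma|$ gives
\begin{equation}\label{eq:nolength}
\E\sum_{\text{segments }\gamma}\big|\tf(\eta)-\tf(\eta\oplus\hat\gamma)\big|\le4I .
\end{equation}

\emph{Unmarked cycles.} Write $|\gamma|$ as a sum over the vertices $u$ of $\gamma$. Marking $u$ multiplies the joint weight by at least $\tau^2$. It turns $\gamma$ into a segment from $u$ to $u$ with the same $\hat\gamma$. The map $(R,\gamma,u)\mapsto(R\cup\{u\},\gamma)$ is injective. By \eqref{eq:nolength}, unmarked cycles contribute at most $2\tau^{-2}I$ to \eqref{eq:pieces}.

So $J\le6\tau^{-2}I$, and \eqref{eq:temp} completes the proof.
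\end{proof}

\begin{lemma}\label{lem:triangle}
At zero field, for every $r>0$,
\[
\Cov_\mu(f,|X|)\le(4+8r)I+4m^2e^{-r^2/(2\Theta)} .
\]
\end{lemma}
\begin{proof}
Here ghost edges have weight zero. For $A=\{u\}\oplus\{z\}$, the function $\rho_A$ is the indicator of $u\leftrightarrow z$, so $Z_A=Z\,\Gamma(u,z)$.

Let $C_e$ be the cycle of $D$ containing $e$. Switching $C_e$ shows that
\[
\E\big[\tf(\eta)(\eta_e-\eta'_e)\big]=\E\big[\one_{e\in\eta\setminus\eta'}\big(\tf(\eta)-\tf(\eta\oplus C_e)\big)\big].
\]
Say $C_e$ traverses $e$ from $u$ to $v$. Switch its edges in order, starting with $e$. By \eqref{eq:step} with $A=\varnothing$, the first steps contribute at most $2I$ in total over all $e$.

A later edge $g$ contributes $\mathrm d_g(\zeta)$, where $\partial\zeta=\partial\zeta'=\{u\}\oplus\{z\}$ for some $z\in g$, and $e\in\zeta'$. The data $(u,v,g,\zeta,\zeta')$ determine $(\eta,\eta')$. Since $\partial(\zeta'-e)=\{v\}\oplus\{z\}$, the possible sets $\zeta'$ have total weight at most $w_eZ\,\Gamma(v,z)$. Put $b_z(u)=(W\Gamma)(u,z)$. Summing over ordered pairs $(u,v)$ and applying \eqref{eq:step} gives
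\begin{equation}\label{eq:J}
J\le2I+2\sum_{g\in E}\sum_{z\in g}\mu\Big[q_g(1-q_g)\nabla_gf\sum_{u\leftrightarrow z\text{ in }X\cup g}b_z(u)\Big].
\end{equation}

Let $Y_z$ be the largest $b_z$-weight of a component of $X$. The innermost sum in \eqref{eq:J} is at most $2Y_z$, and it is always at most $2m$. Give the components independent uniform signs. This produces a zero-field Ising configuration $\varsigma$ with covariance matrix $\Gamma$. It satisfies
\[
\E e^{\langle y,\varsigma\rangle}\le e^{\langle y,\Gamma y\rangle/2}\qquad\text{for all }y\ge0,
\]
by the GHS inequality \cite{GHS70} (see also \cite{New75}). Since $\langle b_z,\Gamma b_z\rangle\le\Theta$, for $\theta\ge0$ we get
\[
\tfrac12\mu\big[e^{\theta Y_z}\big]\le\mu\Big[\prod_C\cosh\Big(\theta\sum_{u\in C}b_z(u)\Big)\Big]\le e^{\theta^2\Theta/2}.
\]
Therefore $\mu(Y_z>r)\le2e^{-r^2/(2\Theta)}$. Splitting \eqref{eq:J} according to this event gives $J\le(2+8r)I+4m^2e^{-r^2/(2\Theta)}$. Now apply \eqref{eq:temp}.
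\end{proof}

\section{Proofs of general results and applications}\label{sec:apps}

\subsection{Mixing from a reverse Russo inequality}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\pi_t=\mu_{s(t)}$, where $e^{s(t)}=1+(B-1)e^{-t/K}$. Then $s(0)=\log B$ and $\dot s=-(1-e^{-s})/K$. By \eqref{eq:russo},
\[
-\frac d{dt}\pi_t(f)=|\dot s|\,\Cov_{\pi_t}(f,|X|)\le(1-e^{-s})I_{\pi_t}(f)+b|\dot s| .
\]
By \eqref{eq:gap}, condition \eqref{eq:speed} holds, with total error at most $b\log B\le\eps/4$.

Take $T=K\log(4BN/\eps)$. Then $s(T)\le\eps/(4N)$, so $\dtv(\pi_T,\mu)\le\eps/4$ by \eqref{eq:pinsker}. Lemma~\ref{lem:basic}(d) applies to $\pi_0$. With $T_0=\log(4N/\eps)$, it combines with Theorem~\ref{thm:path} to give
\[
H_{T_0+T}f(\one)\le\pi_0(H_Tf)+\eps/4\le\mu(f)+3\eps/4 .
\]
Items (b) and (c) of Lemma~\ref{lem:basic} give the mixing bound. The second statement follows by exchanging $0$ and $1$.
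\end{proof}

\subsection{Random cluster model}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
Let $\kappa=(1-e^{-s})/4\ge s/8$. Let $\pi_t$ be the random cluster model with the edge parameters of $\mu_s$ and with
\[
\tau_v(t)=\max\{\tau_v,e^{-\kappa t}\}.
\]
For almost every $t$ we have $-\frac d{dt}\log\tau_v(t)=\kappa a_v$ with $a_v\in\{0,1\}$. Since $\tf$ does not depend on the fields, Lemma~\ref{lem:key} applied to $\pi_t$ gives
\[
-\frac d{dt}\pi_t(f)\le4\kappa\,I_{\pi_t}(f)=(1-e^{-s})I_{\pi_t}(f).
\]
Since $\tau_v(t)\ge\tau_v$, the conditional odds of $\pi_t$ are at least $e^s$ times those of $\mu$. So \eqref{eq:gap} gives \eqref{eq:speed} with $b=0$.

At $t=0$ all $\lambda_v$ vanish. Thus $\pi_0$ is a product measure with marginals at least $p_e$, and Lemma~\ref{lem:basic}(d) applies to it.

Take $T=\kappa^{-1}\log(8n/\eps)$. The fields of $\pi_T$ lie in $[\lambda_v-2e^{-\kappa T},\lambda_v]$. Hence every weight \eqref{eq:rc} for $\pi_T$ is between $1-2ne^{-\kappa T}$ and $1$ times the corresponding weight for $\mu_s$. It follows that $\dtv(\pi_T,\mu_s)\le\eps/4$. With $T_0=\log(4m/\eps)$, Theorem~\ref{thm:path} gives
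\[
H_{T_0+T}f(E)\le\pi_0(H_Tf)+\eps/4\le\pi_T(f)+\eps/4\le\mu_s(f)+\eps/2 .
\]
Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
By Theorem~\ref{thm:sandwich} and Lemma~\ref{lem:basic}(b), if $\dtv(\mu,\mu_s)\le\eps/2$ then $T_E(\mu,\eps)=O(s^{-1}m\log(m/\eps))$. For the first item, take $s=\eps/\sigma$ in \eqref{eq:pinsker}.

For the second item, take $s=\eps\sqrt{\gamma/m}$. The function $F$ increases from $0$ to $m$, so $\int_{\mathbb R}(F(r+s)-F(r))\,dr=sm$. The integrand is therefore at most $sm/\gamma$ outside a set of measure $\gamma$. For all other $r$, \eqref{eq:pinsker} gives $\dtv(\mu_r,\mu_{r+s})\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
We have $\tau_v\ge\delta/2$, and tilting does not change the fields. By Lemma~\ref{lem:field}, \eqref{eq:russo} holds for every $s$ with $K=32\delta^{-2}$ and $b=0$. Apply Theorem~\ref{thm:general} with $B=2$ and error $\eps/(2m)$, from both $E$ and $\varnothing$. Under the monotone coupling, these two chains then disagree on each edge with probability at most $\eps/m$. Every other copy of the chain, including a stationary one, lies between them.
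\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
Tilting by $s\le0$ decreases $W$ and $\Gamma$ entrywise, so it decreases $\Theta$. Apply Lemma~\ref{lem:triangle} with $r^2=2\Theta\log(16m^2/\eps)$, and then Theorem~\ref{thm:general} from the empty set.

On $\mathbb Z^d$ with $d\ge3$, the infrared bound states that the free two-point function at $p_c$ is at most $C_d(1+|u-v|)^{2-d}$ (\cite{FSS76}; see \cite[Sec.~5]{AD21}). By monotonicity in the edge parameters, the same bound holds for $\Gamma$. It then holds for $W\Gamma$ with a larger constant. For $d\ge5$, the convolution of two such kernels is $O_d((1+|u-v|)^{4-d})$. Every component of $G$ has diameter less than $n$, so
\[
\Theta=O_d\Big(\sum_{x\in\mathbb Z^d,\ |x|\le n}(1+|x|)^{6-2d}\Big).
\]
This is $O_d(1)$ for $d\ge7$ and $O(\log n)$ for $d=6$.
\end{proof}

\subsection{Bipartite hardcore model}

Encode an independent set $I$ by $x_v=\one_{v\in I}$ on $V^+$ and $x_v=\one_{v\notin I}$ on $V^-$. Then $\mu$ is monotone, $\one$ encodes $V^+$, and $|x|=n+M$. The event $\Omega^+=\{M\ge0\}$ is increasing. Let $\mu_s^+$ be $\mu_s$ conditioned on $\Omega^+$, and write $q^s_v=q_v^{\mu_s}$. We identify $x$ with its set of ones. The \emph{excess} of a connected graph is its number of edges minus its number of vertices plus one.

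\begin{lemma}[{\cite[Thm.~6]{GS26}}]\label{lem:GS}
Fix $d\ge3$, $\lambda>\lambda_c(d)$ and $s_0>0$. There are constants $\theta,\rho,L_0,L_1>0$ such that, with high probability over $G$, the following hold for all $s\in[0,s_0]$ and $\ell,r\ge1$.
\begin{enumerate}
\item For independent $x,x'\sim\mu_s^+$, the graph $G[x\oplus x']$ has a component with more than $\ell$ vertices or excess more than $r$ with probability at most $n^{L_0}(e^{-\rho\ell}+(L_1\ell^2/n)^r)$.
\item $\mu^+_s(M\le\theta n)\le e^{-\rho n}$.
\end{enumerate}
\end{lemma}

Fix $s_0=\max\{1,\log(4d^2\lambda)\}$ and a graph satisfying Lemma~\ref{lem:GS}. Choose $\ell=O(\log n)$ and $r=O(1)$ so that the first probability is at most $n^{-a-3}$. Sweeping through components of small cutwidth, as we do next, is the idea of \cite[Lem.~7]{GS26}.

\begin{lemma}\label{lem:hc}
There is $K=\exp(O((\log\log n)^2))$ such that, for $s\in[0,s_0]$, $\pi=\mu_s^+$ and every test function $f$,
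\[
\Cov_\pi(f,|X|)\le K\sum_v\pi\big[q_v^s(1-q_v^s)\nabla_vf\big]+n^{-a-1}.
\]
\end{lemma}
\begin{proof}
On each component $C$ of $G[x\oplus x']$, one of $x,x'$ is all ones and the other is all zeros. The covariance is $\E[f(x)\sum_C\pm|C|]$, with the plus sign when $C\subseteq x$.

Let $\mathcal T$ be the set of triples $(x,x',C)$ such that all components have size at most $\ell$ and excess at most $r$, and $x\setminus C$ and $x'\setminus C$ lie in $\Omega^+$. By Lemma~\ref{lem:GS}, the other triples contribute at most $2n(n^{-a-3}+2e^{-\rho n})\le n^{-a-1}$. Swapping $x$ and $x'$ on $C$ is a weight-preserving involution of $\mathcal T$. So $\mathcal T$ contributes at most
\[
\ell\sum_{(x,x',C)\in\mathcal T,\ C\subseteq x'}\pi(x)\pi(x')\big(f(x\cup C)-f(x)\big).
\]

Recursively removing centroids of a spanning tree gives a fixed ordering of $C$ in which every prefix has at most $r+d\log_2\ell$ outgoing edges within $C$. Go through $C\cap V^+$ in this order. For each vertex, first raise its unraised neighbours in $C$ to $1$, and then raise the vertex itself. If $C$ is a single vertex, just raise it. This is a feasible increasing path from $x$ to $x\cup C$.

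Consider the step that raises $v$ from the state $y=x\cup Y$, where $Y\subseteq C$. Let $R$ be the set of vertices in $Y\cap V^-$ with a neighbour in $C\setminus Y$. Each of them is adjacent to the vertex being processed or is incident to an edge leaving the current prefix. So $|R|\le j:=r+d\log_2\ell+d$. The state $y'=x'\setminus(Y\setminus R)$ is feasible, and both $y$ and $y'$ lie in $\Omega^+$. Moreover,
\[
\pi(x)\pi(x')=(\lambda e^{-s})^{|R|}\pi(y)\pi(y'),\qquad y\oplus y'=(x\oplus x')\setminus R .
\]

Given $(y,y',v)$, we can grow $C$ from $v$ by adding all adjacent vertices of $y\oplus y'$. Whenever this gets stuck, we either stop or add one of at most $d\ell$ neighbours, which must lie in $R$. So there are at most $(d\ell+1)^j$ possibilities for $C$. Each determines $x=y\setminus C$ and $x'=y'\cup C$.

Summing over $y'$, the contribution of $\mathcal T$ is at most
\[
\ell\,\big((d\ell+1)\max\{1,\lambda\}\big)^j\sum_v\pi(\nabla_vf).
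\]
Whenever $\nabla_vf\ne0$, the number $q_v^s(1-q_v^s)$ is at least a positive constant depending on $\lambda$ and $s_0$. Since $j=O(\log\log n)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hc}]
Give weight $1$ to each vertex of $V^+$ and weight $2d$ to each vertex of $V^-$. Since $\lambda e^{-s_0}\le1/(4d^2)$, path coupling shows that the continuous-time chain for $\mu_{s_0}$ contracts weighted Hamming distance at rate at least $1/2$. This chain dominates the chain for $\mu$ under the monotone coupling. Also, $\mu_{s_0}^+$ dominates $\mu_{s_0}$ by the FKG inequality. So for some $T_0=O(\log n)$, every test function satisfies $H_{T_0}f(\one)\le\mu^+_{s_0}(f)+n^{-a-1}$.

Let $\pi_t=\mu^+_{s(t)}$, with $s(0)=s_0$ and $\dot s=-(1-e^{-s})/K$. Stop at the time $T=O(K\log n)$ when $s=n^{-a-2}$. Then $\dtv(\pi_T,\mu^+)=O(n^{-a-1})$. Since $\Omega^+$ is increasing, $q_v^{\pi_t}\ge q_v^{s(t)}$ on $\Omega^+$. Thus Lemma~\ref{lem:hc} and \eqref{eq:gap} give \eqref{eq:speed}, with total error $O(n^{-a-1})$.

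By Theorem~\ref{thm:path} and Lemma~\ref{lem:basic}(c), there is $k=O(Kn\log n)$ such that $\omega=P^k(\one,\cdot)$ satisfies
\[
\omega(f)\le\mu^+(f)+O(n^{-a-1})\qquad\text{for every test function }f.
\]

The chain that rejects moves out of $\Omega^+$ preserves $\mu^+$, and it differs from $P$ only when $M=0$. By monotonicity and Lemma~\ref{lem:GS}, $\omega(\Omega^+)\ge(\mu^+P^k)(\Omega^+)\ge1-ke^{-\rho n}$. By Lemma~\ref{lem:basic}(b), the set $A=\{x\in\Omega^+:\omega(x)>\mu^+(x)\}$ is increasing. Therefore, for large $n$,
\[
\dtv(\omega,\mu^+)=\omega(A)-\mu^+(A)+\omega(\Omega\setminus\Omega^+)\le n^{-a}.\qedhere
\]
\end{proof}

\end{document}
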